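# Lagrange Stabilization of Pendulum-like Systems: Necessary and Sufficient Conditions via Invariant Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers Lagrange stabilization by linear, strictly proper output feedback, for plants with an unobservable zero mode that enters every nonlinearity. The controller must work for all time-varying, state-periodic nonlinearities in a given sector. Ouyang, Petersen and Ugrinovskii gave a sufficient condition for this problem. We give a condition, in terms of invariant polyhedral cones, which is necessary and sufficient except possibly at the critical sector bound. It requires neither commensurate periods nor full-rank feedthrough matrices, and it allows coupled nonlinearities. The condition is not convex. For commensurate periods and fixed multipliers, we also reduce the pseudo-$H_\infty$ problem underlying the earlier theorem exactly to linear matrix inequalities. In an example, no pseudo-$H_\infty$ design reaches the sector bound 2, whereas the new condition certifies one controller for all sector bounds and all periods.

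## I. Introduction

Phase-locked loops, synchronous machines and coupled pendulums are modelled by a linear system in feedback with nonlinearities that are periodic in the state. Such pendulum-like systems have infinitely many equilibria. A basic global requirement is therefore Lagrange stability, meaning boundedness of all solutions. The classical way to establish it is to trap solutions between translates of an invariant quadratic cone, obtained from a frequency-domain inequality [2].

Ouyang, Petersen and Ugrinovskii extended this method to several nonlinearities [1], [3]. The main result of [1], its Theorem 4.1, constructs an output feedback controller for a plant with an unobservable zero mode. It assumes full-rank feedthrough matrices, a rationality condition on the periods, and suitably coupled solutions of two Riccati equations. Necessary conditions for the underlying pseudo-$H_\infty$ problem, and the treatment of coupled nonlinearities, are left open there.

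Several related theories have appeared since. Efimov and Schiffer study boundedness for an individual periodic system through sign-indefinite Leonov functions [4]. Dominance theory [5] and the $H_{\infty,p}$ norm [6] develop quadratic cones of general rank. Kousoulidis and Forni compute invariant polyhedral cones for monotone systems [7]. To our knowledge, no earlier result determines which controllers are Lagrange stabilizing for the whole class of nonlinearities considered in [1].

This paper determines them, except at the critical sector bound. The main step is a converse theorem. If every nonlinearity sees a zero mode, Lagrange stability for the whole class forces the drifting part of the closed loop to split into subsystems. Each has one phase variable, commensurate periods and an invariant polyhedral cone. No minimality is assumed. This matters because output feedback can create modes that the nonlinearities cannot excite.

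The use of translated cones comes from [2]. The converse theorem is an analogue of the Molchanov–Pyatnitskiy theorem on polyhedral Lyapunov functions [8]. Its proof uses ideas familiar from dominated splittings [9] and from the inner pairs of [10].

Section II formulates the problem. Section III gives the stability criterion, and Section IV gives the main synthesis result. Section V presents two explicit controller constructions. Section VI contains examples and Section VII concludes. The proofs are in the Appendix.

*Notation:* Norms are Euclidean or induced. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. A square matrix is Metzler if its off-diagonal entries are nonnegative. A lattice is a discrete additive subgroup of full rank.

## II. Problem Formulation

### A. Systems with Periodic Nonlinearities

Consider the system
$$\dot x=\mathcal Ax+\sum_{i=1}^m\mathcal B_iw_i,\qquad z_i=\mathcal C_ix,\qquad w_i=\phi_i(t,z_i),\tag{1}$$
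where $z_i,w_i\in\mathbb R^{m_i}$. The matrices $\mathcal B$ and $\mathcal C$ collect the blocks $\mathcal B_i$ and $\mathcal C_i$. Let $G(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$, with blocks $G_{ij}$, and let $\mathcal R$ be the controllable subspace of $(\mathcal A,\mathcal B)$.

Fix lattices $\Lambda_i\subset\mathbb R^{m_i}$ and constants $\mu_i>0$. For $\gamma>0$, the class $\mathcal N_\gamma$ consists of all $\phi$ which are continuous, locally Lipschitz in $z$, and satisfy
$$\phi_i(t,z+k)=\phi_i(t,z)\quad(k\in\Lambda_i),\qquad \|\phi_i(t,z)\|\le\gamma\mu_i\|z\|.$$
Such functions are bounded, since $\|\phi_i(t,z)\|\le\gamma\mu_i\operatorname{dist}(z,\Lambda_i)$. The class in [1] is $\mathcal N_1$ with $m_i=1$ and $\Lambda_i=\Delta_i\mathbb Z$. Blocks with $m_i>1$ describe coupled nonlinearities.

**Definition 2.1.** System (1) is *Lagrange stable at level $\gamma$* if all its solutions are bounded in forward time for every $\phi\in\mathcal N_\gamma$. It is *strictly Lagrange stable* if this holds for some $\gamma>1$.

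For $\tau_i>0$, put $M_\tau=\operatorname{diag}(\tau_iI_{m_i})$, and define $M_\mu$ likewise. The *pseudo-$H_\infty$ conditions* with rate $\lambda>0$ are:

- **(P1)** $\mathcal A+\lambda I$ has one simple eigenvalue with positive real part, and all its other eigenvalues have negative real parts.
- **(P2)** $G(s)^*M_\tau G(s)<M_\mu^{-1}M_\tau M_\mu^{-1}$ whenever $\operatorname{Re}s=-\lambda$.

The following is the block version of [1, Lemma 2.2].

**Lemma 2.1.** Suppose that some $d\ne0$ satisfies $\mathcal Ad=0$ and $\mathcal C_id\in\Lambda_i$ for all $i$. Then (P1) and (P2) imply strict Lagrange stability.

### B. The Lagrange Stabilization Problem

The plant is
$$\dot x=Ax+B_2u+B_1w,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w,\tag{2}$$
with $w_i=\phi_i(t,z_i)$. A controller, of any finite order, has the form
$$\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c.\tag{3}$$
The closed loop is system (1) with
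$$\mathcal A=\begin{bmatrix}A&B_2C_c\\B_cC_2&A_c\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B_1\\B_cD_{21}\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}C_1&D_{12}C_c\end{bmatrix}.\tag{4}$$

**Problem 1.** Determine the controllers (3) for which the closed loop is Lagrange stable at a given level.

**Assumption 2.1.** There is a vector $d_0$ with $Ad_0=0$ and $C_2d_0=0$ such that every block $\chi_i$ of $\chi=C_1d_0$ is nonzero.

A set $S$ of channels is *commensurate* if some $s>0$ satisfies $s\chi_i\in\Lambda_i$ for all $i\in S$. Assumptions 4.1 and 4.2 of [1] imply Assumption 2.1 and also that the set of all channels is commensurate. In that case every closed loop is invariant under translation by $(sd_0,0)$, and so is pendulum-like.

## III. A Lagrange Stability Criterion and Its Converse

Define
$$\mathbb D_\gamma=\{\delta=(\delta_1,\dots,\delta_m):\ \delta_i\in\mathbb R^{m_i\times m_i},\ \|\delta_i\|\le\gamma\mu_i\},\qquad \mathcal A_\delta=\mathcal A+\sum_i\mathcal B_i\delta_i\mathcal C_i.$$

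**Definition 3.1.** A matrix $F$ and a vector $d$ form a *barrier at level $\gamma$* if:

- **(B1)** $\mathcal Ad=0$ and $Fd=\mathbf 1$.
- **(B2)** For each $i$, either $F\mathcal B_i=0$ or $\mathcal C_id\in\Lambda_i$.
- **(B3)** For each $\delta\in\mathbb D_\gamma$, there is a Metzler matrix $H_\delta$ with $F\mathcal A_\delta=H_\delta F$.

For scalar channels, convexity reduces (B3) to the $2^m$ vertices of $\mathbb D_\gamma$. For a given $F$, it is then a linear feasibility problem.

The criterion at level $\gamma$ consists of three conditions.

- **I.** $e^{\mathcal At}$ is bounded for $t\ge0$.
- **II.** There are barriers $(F_1,d_1),\dots,(F_r,d_r)$ at level $\gamma$, where $0\le r\le m$.
- **III.** The restriction of $\mathcal A$ to $\mathcal R$ is detectable from the outputs $F_1x,\dots,F_rx$. For $r=0$, this means that it is Hurwitz.

**Theorem 3.1.** If Conditions I–III hold at level $\gamma$, then (1) is Lagrange stable at level $\gamma$. Moreover, for all integers $k_1\le k_2$, each set $\{x:k_1\mathbf 1\le F_lx\le k_2\mathbf 1\}$ is positively invariant.

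To state the converse, write $j\to i$ if $G_{ij}\not\equiv0$. Write $j\preceq i$ if $j=i$ or a directed path leads from $j$ to $i$. Under Condition I, let $\Pi$ be the spectral projection onto $\ker\mathcal A$. Channel $i$ is *drifting* if $\Pi\mathcal B_i\neq0$.

**Theorem 3.2.** Suppose that no $\mathcal C_i$ vanishes identically on $\ker\mathcal A$, and that (1) is Lagrange stable at level $\gamma$. Then:

1. Conditions I–III hold at every level $\gamma_0\in(0,\gamma)$.
2. Let $i$ be drifting, let $S=\{j:j\preceq i\}$, and let $N$ be the unobservable subspace of the outputs $z_j$, $j\in S$. Then some $d\in\operatorname{Im}\Pi\mathcal B_i$ satisfies $0\ne\mathcal C_jd\in\Lambda_j$ for all $j\in S$. Modulo $N$, the matrix $\mathcal A$ has a simple zero eigenvalue, and all its other eigenvalues have negative real parts.

## IV. Output Feedback Lagrange Stabilization for Unobservable Systems

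The following theorem is the main result.

**Theorem 4.1.** Suppose that Assumption 2.1 holds, and consider any controller (3).

1. If the matrices (4) satisfy Conditions I–III at level $\gamma$, then the closed loop is Lagrange stable at level $\gamma$.
2. If the closed loop is Lagrange stable at level $\gamma$, then the matrices (4) satisfy Conditions I–III at every smaller positive level.

In particular, the controller is strictly Lagrange stabilizing **if and only if** Conditions I–III hold at some level $\gamma>1$. The supremum of the levels attainable by controllers (3) equals the supremum of the levels at which these conditions are feasible.

**Remark 4.1.** The controller of [1, Theorem 4.1] is shown there to satisfy (P1) and (P2). By Lemma 2.1 it is strictly Lagrange stabilizing, so Theorem 4.1 above certifies it too. Section VI-A shows that the attainable level can increase from finite to infinite.

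For controllers that stabilize every mode except the phase, the next result identifies exactly how much of the rationality assumption of [1] is needed.

**Corollary 4.1.** Suppose that Assumption 2.1 holds, that zero is a simple eigenvalue of $\mathcal A$, and that its other eigenvalues have negative real parts. The closed loop is Lagrange stable at some positive level if and only if at least one of the following holds:

- $\Pi\mathcal B=0$.
- There is a nonempty commensurate set $S$ with $G_{ij}\equiv0$ for all $i\in S$ and $j\notin S$.

## V. Explicit Controller Synthesis

Conditions I–III are not jointly convex in the controller and the barriers. This section gives two convex constructions, each exact for a more demanding design objective.

### A. Exact Solution of the Pseudo-$H_\infty$ Problem

Under Assumption 2.1, the unstable pole allowed by (P1) and its output direction do not depend on the controller. A fixed all-pass factor can therefore remove this pole. Such factors are a standard device in $H_\infty$ theory; see, e.g., [11].

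Given $\lambda>0$ and $\tau_i>0$, set
$$\hat B_1=B_1M_\mu M_\tau^{-1/2},\quad \hat D_{21}=D_{21}M_\mu M_\tau^{-1/2},\quad \hat C_1=M_\tau^{1/2}C_1,\quad \hat D_{12}=M_\tau^{1/2}D_{12},$$
$$\hat\chi=\hat C_1d_0,\quad J=-2\lambda\frac{d_0\hat\chi^T}{\|\hat\chi\|^2},\quad \hat A=A+\lambda I+J\hat C_1,\quad \hat B_2=B_2+J\hat D_{12}.$$
For unknowns $X=X^T$, $Y=Y^T$, $K$ and $L$, write $\Theta=\hat C_1X+\hat D_{12}K$ and $\Xi=Y\hat B_1+L\hat D_{21}$. By Schur complements, the following are linear matrix inequalities:
$$\begin{gathered}
\begin{bmatrix}X&I\\I&Y\end{bmatrix}>0,\\
\hat AX+X\hat A^T+\hat B_2K+K^T\hat B_2^T+\hat B_1\hat B_1^T+\Theta^T\Theta<0,\\
\hat A^TY+Y\hat A+LC_2+C_2^TL^T+\hat C_1^T\hat C_1+\Xi\Xi^T<0.
\end{gathered}\tag{5}$$

**Theorem 5.1.** Suppose that Assumption 2.1 holds, and fix $\lambda$ and $\tau$. A controller (3) satisfying (P1) and (P2) exists if and only if (5) is feasible. With $W=X^{-1}-Y$, one such controller is
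$$\begin{gathered}
C_c=KX^{-1},\qquad B_c=W^{-1}L,\\
A_c=-\lambda I-W^{-1}\big(\hat A^T+Y\hat AX+LC_2X+Y\hat B_2K+\Xi\hat B_1^T+\hat C_1^T\Theta\big)X^{-1}.
\end{gathered}\tag{6}$$
If the set of all channels is commensurate, the resulting closed loop is pendulum-like and strictly Lagrange stable.

Thus (5) is feasible whenever [1, Theorem 4.1] applies. No rank condition on $D_{12}$ or $D_{21}$ is needed.

### B. Stabilization without a Sector Bound

Sometimes the phase can be recovered, up to a constant, by integrating $u$ and $y$. The following result is an elementary argument of regulator type; cf. [13].

**Theorem 5.2.** Suppose that $(A,B_2)$ is stabilizable and that $(A,C_2)$ has no nonzero unobservable eigenvalue in the closed right half plane. There is a controller (3) that keeps all closed-loop solutions bounded for every bounded input $w$ if and only if
$$Ax+B_1w=d,\qquad C_2x+D_{21}w=0\tag{7}$$
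has no solution with $0\ne d\in\ker A\cap\ker C_2$. Such a controller is Lagrange stabilizing at every level and for all lattices.

## VI. Illustrative Examples

### A. An Infinite Gap

Consider the following plant, with scalar nonlinearities of periods $\Delta_1$ and $\Delta_2$:
$$\dot x_1=-x_1+x_2+w_1+w_2,\qquad \dot x_2=x_1-x_2+u,$$
$$z_1=x_1+u,\qquad z_2=x_2,\qquad y=w_2.$$
Assumption 2.1 holds with $d_0=(1,1)$, and so do the feedthrough rank assumptions of [1].

If $\Delta_1/\Delta_2$ is irrational, [1, Theorem 4.1] does not apply. By Theorem 3.2, the uncontrolled plant is then not Lagrange stable at any level.

For any periods, *no controller satisfies (P1) and (P2) if $\mu_1\ge2$*. Indeed, every closed loop has the eigenvalues $0$ and $-2$, so (P1) forces $0<\lambda<2$. Also, $G_{11}(s)=(s+1)/(s(s+2))$ for every controller. With $a=1-\lambda\in(-1,1)$,
$$\big|G_{11}(-\lambda+\sqrt{-1})\big|^2=\frac{a^2+1}{a^4+4}\ge\frac14.$$
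Since (P2) requires $\mu_1|G_{11}|<1$, it forces $\mu_1<2$. Theorem 5.2 gives no controller either, because $x=(1,0)$ and $w=(2,0)$ solve (7) with $d=d_0$.

Now take the controller $\dot u=-u-y$. It gives
$$\dot z_1=-z_1+z_2+w_1,\qquad \dot z_2=z_1-z_2.$$
In the coordinates $(x_1,x_2,u)$, put
$$F=\frac1{\Delta_1}\begin{bmatrix}1&0&1\\0&1&0\end{bmatrix},\qquad d=\Delta_1\begin{bmatrix}1\\1\\0\end{bmatrix},\qquad H_\delta=\begin{bmatrix}-1+\delta_1&1\\1&-1\end{bmatrix}.$$
Then $\mathcal C_1d=\Delta_1$ and $F\mathcal B_2=0$, and $(F,d)$ is a barrier at every level. The closed-loop eigenvalues are $0,-1,-2$, so Conditions I and III hold. By Theorem 4.1, this controller is Lagrange stabilizing for all $\mu_1,\mu_2,\Delta_1,\Delta_2$.

### B. Three Pendulums on a Ring

Consider the example of [1, Section VII]. We read the $(4,5)$ entry of its matrix $A$ as $-k_2$, as required for the zero mode described there. The plant is controllable, and its only unobservable eigenvector, up to scaling, is $d_0=(1,0,1,0,1,0)$.

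With $a=x_1-x_3$ and $b=x_3-x_5$, equation (7) for $d=d_0$ gives $w=(-5a,-5b,5)$ and
$$-0.93a+0.05b=0.1,\qquad -0.02a-0.97b=0.05,\qquad 0.05a+0.08b=0.92.$$
The first two equations give $a,b<0$, which contradicts the third. Theorem 5.2 therefore yields one controller for all bounded nonlinearities.

## VII. Conclusions and Future Research

Under Assumption 2.1, the strictly Lagrange stabilizing controllers (3) have been characterized for arbitrary periods and for coupled nonlinearities. For the same plants, the pseudo-$H_\infty$ problem with fixed $\lambda$ and $\tau$ has been solved exactly.

The converse theorem concerns the whole time-varying class $\mathcal N_\gamma$, rather than an individual nonlinearity. It does not settle the critical level itself. It also gives no bound on the controller order or on the number of rows of a barrier, and so does not provide a finite test for solvability. These questions remain open.

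## Appendix

Let $\mathcal T_\alpha(t)$ be the set of transition matrices of $\dot x=\mathcal A_{\delta(\cdot)}x$ over $[0,t]$, where $\delta(\cdot)$ is measurable with values in $\mathbb D_\alpha$. This set is compact, by weak-* compactness of the gains. Its elements preserve $\mathcal R$ and agree with $e^{\mathcal At}$ modulo $\mathcal R$.

If $\|w_i\|\le\alpha\mu_i\|z_i\|$, then $w_i=\delta_iz_i$ for a measurable gain with $\|\delta_i\|\le\alpha\mu_i$. Indeed, take $\delta_i=w_iz_i^T/\|z_i\|^2$ where $z_i\ne0$, and zero elsewhere.

### A. Proofs of Theorem 3.1 and Lemma 2.1

**Lemma A.1.** Let $\mathcal K$ be a closed convex cone invariant under $e^{t\mathcal A_\delta}$ for all $t\ge0$ and $\delta\in\mathbb D_\gamma$. Suppose that $\mathcal Ad=0$ and that, for each $i$, either $\operatorname{Im}\mathcal B_i\subset\mathcal K$ or $\mathcal C_id\in\Lambda_i$. Then the sets $kd\pm\mathcal K$, $k\in\mathbb Z$, are positively invariant for every $\phi\in\mathcal N_\gamma$.

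*Proof.* Approximation by piecewise constant gains shows that $\mathcal T_\gamma(t)$ preserves $\mathcal K$. Put $\xi=\pm(x-kd)$. If $\mathcal C_id\in\Lambda_i$, periodicity gives $\|w_i\|\le\gamma\mu_i\|\mathcal C_i\xi\|$. Hence $\dot\xi=\mathcal A_{\delta(t)}\xi+b(t)$, where $\delta(t)\in\mathbb D_\gamma$ and $b(t)\in\mathcal K$ collects the remaining channels. The variation of constants formula completes the proof. ∎

*Proof of Theorem 3.1.* We have $F_le^{t\mathcal A_\delta}=e^{tH_\delta}F_l$, and $e^{tH_\delta}$ has nonnegative entries. Lemma A.1, applied to $\{x:F_lx\ge0\}$, gives the stated invariance. Thus every $F_lx(t)$ is bounded.

The function $x(t)-e^{\mathcal At}x(0)$ is a trajectory in $\mathcal R$. Its input is bounded and, by Condition I, so are its outputs under the $F_l$. A trajectory of a detectable linear system with bounded input and output is bounded. Conditions III and I now show that $x$ is bounded. ∎

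*Proof of Lemma 2.1.* Since $G$ is strictly proper, (P2) remains true with $\mu$ replaced by $\gamma\mu$ for some $\gamma>1$. The strict Kalman–Yakubovich–Popov lemma [14] requires only that $\mathcal A+\lambda I$ have no imaginary eigenvalue. It gives a symmetric $P$ with
$$2x^TP\big((\mathcal A+\lambda I)x+\mathcal Bw\big)+\sum_i\tau_i\big(\gamma^2\|\mathcal C_ix\|^2-\mu_i^{-2}\|w_i\|^2\big)<0$$
for all $(x,w)\ne0$.

Taking $w=0$ gives a strict Lyapunov inequality. By the inertia theorem [15] and (P1), $P$ is nonsingular with exactly one negative eigenvalue. Taking also $x=d$ gives $d^TPd<0$.

Let $\mathcal K$ be the half of the double cone $\{x^TPx\le0\}$ that contains $d$. It is closed, convex and pointed, with $d$ in its interior. Along $\dot x=\mathcal A_\delta x$, with $\delta\in\mathbb D_\gamma$, we have $\frac{d}{dt}x^TPx\le-2\lambda x^TPx$. Hence $\mathcal K$ is invariant. The compact sets $(-kd+\mathcal K)\cap(kd-\mathcal K)$, $k\ge1$, cover the state space and are positively invariant by Lemma A.1. ∎

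### B. Proof of Theorem 3.2

Taking $\phi=0$ proves Condition I. The rest of the proof has six steps.

#### 1) Local steering

Let $\rho_i\ge0$ be continuous functions with discrete zero sets. A trajectory of $\dot x=\mathcal Ax+\mathcal Bw$ is *admissible* if $\|w_i\|\le\rho_i(z_i)$ almost everywhere. We use the *periodic bounds* $\rho_i=\gamma\mu_i\operatorname{dist}(\cdot,\Lambda_i)$ unless we specify the *conic bounds* $\rho_i=\alpha\mu_i\|\cdot\|$.

For the periodic bounds, every admissible trajectory with continuous input solves (1) for some $\phi\in\mathcal N_\gamma$. To see this, let $\phi_i(t,z)$ be the projection of $w_i(t)$ onto the closed ball of radius $\rho_i(z)$ about zero. By hypothesis, all such trajectories are therefore bounded.

For either type of bound, call a trajectory on $[a,b]$ *slack* if there is $\eta>0$ such that, for every $i$ and almost every $t$,
$$w_i(t)=0\quad\text{or}\quad\|w_i(t)\|\le\rho_i(z_i(t))-\eta.$$
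Slackness survives small changes of the initial state. It also survives the addition to $w_i$ of a small input supported in a fixed compact interval on which $\rho_i(z_i)>0$.

Let $\mathcal R_i$ be the controllable subspace of $(\mathcal A,\mathcal B_i)$, and put $\mathcal R(j)=\sum_{i:\,j\preceq i}\mathcal R_i$.

**Lemma A.2.** Let $(x,w)$ be slack on $[a,b]$, with $\rho_j(z_j)\not\equiv0$. For all sufficiently small $\xi$ and $\nu\in\mathcal R(j)$, an admissible trajectory on $[a,b]$ joins
$$x(a)+\xi\quad\text{to}\quad x(b)+e^{\mathcal A(b-a)}\xi+\nu.$$
Its input differs from $w$ by a smooth function with compact support in $(a,b)$.

*Proof.* Consider the slack trajectories with the same endpoints as $x$ whose inputs differ from $w$ in this way. Choose one for which $\mathcal I=\{i:\rho_i(z_i)\not\equiv0\}$ contains $j$ and is maximal.

Suppose that $k\in\mathcal I$, $k\to i$ and $i\notin\mathcal I$. Then $z_i$ is constant and equals an isolated zero of $\rho_i$. Choose a vector $h$ with $G_{ik}h\not\equiv0$. Choose also a nonzero smooth scalar function $\psi$, supported in a compact subinterval of $(a,b)$ on which $\rho_k(z_k)>0$. With $D=d/dt$, the pair
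$$\tilde x=\operatorname{adj}(DI-\mathcal A)\mathcal B_kh\psi,\qquad \tilde w_k=\det(DI-\mathcal A)h\psi$$
is a compactly supported trajectory. Taking Fourier transforms shows that $\mathcal C_i\tilde x\not\equiv0$. Adding a small multiple of this trajectory enlarges $\mathcal I$, a contradiction.

Thus $\mathcal I$ contains every $i$ with $j\preceq i$. For each such $i$, fix a compact subinterval on which $\rho_i(z_i)>0$. Smooth inputs supported on these intervals produce every endpoint displacement $\nu\in\mathcal R(j)$, and can be chosen linearly in $\nu$. The resulting trajectory is slack for small $\xi$ and $\nu$. ∎

Call $x$ *$j$-free* if $\mathcal C_je^{\mathcal At}x$ is not identically equal to an element of $\Lambda_j$. By analyticity, Lemma A.2 then applies to the trajectory with $w=0$ on $[0,1]$. This gives:

**(L)** If $x$ is $j$-free, there is $\epsilon>0$ such that every $x'$ with $\|x'-x\|<\epsilon$ can be steered admissibly in unit time to $e^{\mathcal A}x'+\nu$, for any $\nu\in\mathcal R(j)$ with $\|\nu\|<\epsilon$. The input is smooth and vanishes near the endpoints.

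#### 2) Reduction to one phase

Let $E$ be the spectral subspace of $\mathcal A$ for the imaginary axis.

**Lemma A.3.** Let $x_0,v\in E$ with $v\ne0$. There is $s\ge0$ such that $x_0+sv$ is not $j$-free for any $j$ with $v\in\mathcal R(j)$.

*Proof.* Suppose otherwise. By Condition I, the closure $\mathcal G$ of $\{e^{\mathcal At}|_E:t\in\mathbb R\}$ is a compact group. It preserves $j$-freeness and the subspaces $E\cap\mathcal R(j)$.

By (L) and compactness of $\mathcal G\times[0,M]$, there is $h_M>0$ such that $g(x_0+sv)$ can be steered in unit time to $e^{\mathcal A}g(x_0+(s+h_M)v)$, for all $g\in\mathcal G$ and $s\in[0,M]$. Concatenating such steps for $M=1,2,\dots$ gives an unbounded admissible trajectory with smooth input. This is a contradiction. ∎

A first consequence is
$$v\in E\cap\mathcal R(j),\quad\mathcal C_j\Pi v=0\quad\Longrightarrow\quad v=0.\tag{8}$$
Indeed, choose $x_0\in\ker\mathcal A$ with $\mathcal C_jx_0\notin\Lambda_j$. The time average of $\mathcal C_je^{\mathcal At}(x_0+sv)$ is $\mathcal C_jx_0$, so $x_0+sv$ is $j$-free for every $s$.

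Now let $i,S,N$ be as in assertion 2, and take $0\ne v\in\operatorname{Im}\Pi\mathcal B_i$. Then $v\in\mathcal R(j)$ for all $j\in S$. By Lemma A.3, each line $x_0+\mathbb Rv$ in $E$ contains a point whose unforced outputs $z_j$, $j\in S$, are constant lattice vectors. Two points with the same constants differ by an element of $E\cap N$. Hence countably many cosets of $(E\cap N)+\mathbb Rv$ cover $E$, which forces
$$E=(E\cap N)+\mathbb Rv.\tag{9}$$

Taking $x_0=v$ in Lemma A.3 gives $d=(1+s)v$ with $\mathcal C_jd\in\Lambda_j$ for all $j\in S$. These vectors are nonzero, by (9) and because $\mathcal C_j$ does not vanish on $\ker\mathcal A$. Together with (9), this proves assertion 2.

The residue $\mathcal C_j\Pi\mathcal B_i$ of $G_{ji}$ at zero is nonzero for $j\in S$. Hence $i\to j$, and $S$ is strongly connected. For $k\notin S$, all $G_{jk}$ with $j\in S$ vanish, so $\operatorname{Im}\mathcal B_k\subset N$.

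In Steps 3–5 we work in the quotient by $N$, with the channels $S$, and keep the same notation. This system is observable and Lagrange stable at level $\gamma$. It satisfies $\mathcal R(j)=\mathcal R$ for all $j$, and $d\in\mathcal R$.

Rescale $d$ so that
$$\{s\in\mathbb R:s\,\mathcal C_jd\in\Lambda_j\text{ for all }j\}=\mathbb Z,$$
and scale the state norm so that $\|d\|=1$. Let $\ell$ be the row vector with $\ell\mathcal A=0$ and $\ell d=1$. Then $e^{\mathcal At}\to d\ell$ as $t\to\infty$.

#### 3) Consequences of boundedness for the linear inclusion

**Lemma A.4.** For $0<\alpha<\alpha'$, there is $c\in(0,1)$ with the following property. If $\Phi\in\mathcal T_\alpha(1)$, $\nu\in\mathcal R$ and $\|\nu\|\le c\|\Phi x\|$, then $\Phi x+\nu=\Psi x$ for some $\Psi\in\mathcal T_{\alpha'}(1)$.

*Proof.* The set $\Gamma=\{(x,\Psi x):\Psi\in\mathcal T_{\alpha'}(1)\}$ lies in the subspace $\mathcal W=\{(x,q):q-e^{\mathcal A}x\in\mathcal R\}$. By compactness and homogeneity, it suffices to show that $(x,\Phi x)$ is interior to $\Gamma$ relative to $\mathcal W$ whenever $x\neq0$.

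Consider the trajectory from $x$ under a gain generating $\Phi$, and let $\Phi(t,s)$ be the transition matrix of this gain. By successive shrinking, choose an interval $[a,b]\subset[0,1]$, with $a<b$, on which each $z_j$ is either nowhere zero or identically zero. By observability, some $z_j$ is nowhere zero there. On $[a,b]$, the trajectory is slack for the conic bounds at level $\alpha'$.

For $(x',q')\in\mathcal W$ near $(x,\Phi x)$, put
$$\xi=\Phi(a,0)(x'-x),\qquad \nu'=\Phi(1,b)^{-1}(q'-\Phi x)-e^{\mathcal A(b-a)}\xi.$$
Both vectors are small, and reduction modulo $\mathcal R$ shows that $\nu'\in\mathcal R$. Use Lemma A.2 on $[a,b]$ and the original gain elsewhere. This joins $x'$ to $q'$ at level $\alpha'$. ∎

**Lemma A.5.** Let $T\ge1$ and $\epsilon\in(0,1)$. Let $\zeta_n\to0$ satisfy $\zeta_n-e^{\mathcal AnT}\zeta_0\in\mathcal R$. Then, for some $n$, no admissible trajectory leads from $\zeta_n-\epsilon d$ into $\{x:0<\ell x<1\}$.

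*Proof.* Suppose that such a trajectory exists for every $n$. We may take its input to be continuous and zero at the endpoints. To see this, write $w_j=a_j(t)\rho_j(z_j)$ with $\|a_j\|\le1$. Approximate $a_j$ in $L^1$ by continuous functions with the same bound that vanish at the endpoints. By Gronwall's inequality, the final state remains in the open target set.

Start at the point of $\zeta_0+\mathbb Rd$ with $\ell x=-1/2$. Every trajectory from this point satisfies $x(nT)\in\zeta_n+\mathcal R$.

Suppose that we have reached a time $t_0$ with $k-1<\ell x(t_0)<k$, where $k\in\mathbb Z$. The segment joining $(\ell x(t_0))d$ to $(k-\epsilon)d$ contains no integer multiple of $d$. Each of its points is therefore $j$-free for some $j$, and (L) holds along it with a uniform radius.

When $w=0$, the value $\ell x$ is constant and $x\to(\ell x)d$. Alternate such waiting periods with steps (L) in which $\nu\in\mathbb Rd$. After finitely many steps, $\ell x=k-\epsilon$.

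Next wait until time $nT-1$, with $n$ large, and apply (L) with
$$\nu=\zeta_n+(k-\epsilon)d-e^{\mathcal A}x(nT-1).$$
This vector lies in $\mathcal R$ and tends to zero as $n\to\infty$. We arrive at $kd+\zeta_n-\epsilon d$. The assumed trajectory, translated by $kd$, then leads to $k<\ell x<k+1$.

Repetition gives an unbounded admissible trajectory with continuous input, a contradiction. ∎

If $\mathcal R$ is not the whole space, let $\varrho$ be the spectral radius of $e^{\mathcal A}$ modulo $\mathcal R$. Since $d\in\mathcal R$, we have $0<\varrho<1$.

**Lemma A.6.**

(a) $\ell\Phi d\ge0$ for all $t\geq 0$ and $\Phi\in\mathcal T_\gamma(t)$.

(b) Suppose that $\mathcal R$ is not the whole space. Let $\alpha<\gamma$, let $T\ge1$ be an integer, and let $\Psi\in\mathcal T_\alpha(T)$ satisfy $\Psi d=\sigma d$ with $\sigma>0$. Then $\sigma\ge\varrho^T$.

*Proof.* Near the origin, the periodic bounds coincide with the conic bounds at level $\gamma$.

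(a) Suppose that $\ell\Phi d<0$. For small $\epsilon$, the linear trajectory from $-\epsilon d$ to $-\epsilon\Phi d$ is admissible. This contradicts Lemma A.5 with $\zeta_n=0$.

(b) Suppose that $\sigma<\varrho^T$. Since $\Psi$ agrees with $e^{\mathcal AT}$ modulo $\mathcal R$, it has an eigenvalue of modulus $\varrho^T$. Choose $\zeta_0\ne0$ in the real line or plane determined by a corresponding eigenvector, and put $\zeta_n=\Psi^n\zeta_0$. The ratio $\|\zeta_n\|/(\varrho^{nT}\|\zeta_0\|)$ lies between two positive constants. Changing the sign of $\zeta_0$ if necessary, we have $\ell\zeta_n\ge0$ for infinitely many $n$.

Start from $\zeta_n-\epsilon d$ and repeat the gain generating $\Psi$ a total of $h$ times. The endpoint is $q=\zeta_{n+h}-\epsilon\sigma^hd$. Using Lemma A.4 in the last unit interval, change it at level $\gamma$ to $q+c\|q\|d$. If $\ell\zeta_{n+h}\ge0$, then
$$\ell(q+c\|q\|d)\ge c\|\zeta_{n+h}\|-2\epsilon\sigma^h.$$
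This is positive for large $h$, because $\sigma<\varrho^T$.

The whole trajectory is bounded by a constant times $\|\zeta_0\|+\epsilon$, uniformly in $n$ and $h$. For small $\zeta_0$ and $\epsilon$, it is therefore admissible and ends in $\{0<\ell x<1\}$. This contradicts Lemma A.5. ∎

#### 4) Robust positivity

Fix $\gamma_0<\gamma_1<\gamma_2<\gamma$, and let $c$ serve in Lemma A.4 for all three consecutive pairs. An *$\alpha$-orbit* is a sequence with $q_0=d$ and $q_{n+1}\in\mathcal T_\alpha(1)q_n$. Every such orbit lies in $\mathcal R$.

For a $\gamma_2$-orbit and $n\ge1$, Lemma A.4 gives $q_n-c\|q_n\|d\in\mathcal T_\gamma(n)d$. Lemma A.6(a) then yields
$$\ell\Phi q_n\ge c\|q_n\|\,\ell\Phi d\quad\text{for }\Phi\in\mathcal T_\gamma(t),\qquad\text{and in particular}\quad \ell q_n\ge c\|q_n\|.\tag{10}$$
These inequalities also hold for $n=0$, since $c<1$.

Suppose that $\mathcal R$ is not the whole space, and put $\beta=\varrho/(1-c)>\varrho$. Choose an integer $k_0\ge1$ with $\|e^{\mathcal Ak_0}-d\ell\|\le c^2/2$. We claim that, for every integer $k\ge0$,
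$$\ell\Phi d\ge\varrho^{k_0}\beta^k\qquad\text{for all }\Phi\in\mathcal T_{\gamma_1}(k).\tag{11}$$

Applying Lemma A.4 at each step gives $q=(1-c)^k\Phi d\in\mathcal T_{\gamma_2}(k)d$. By (10), $\sigma=\ell q\ge c\|q\|>0$. Hence
$$\|e^{\mathcal Ak_0}q-\sigma d\|\le c\sigma/2\le c\|e^{\mathcal Ak_0}q\|.$$
One more application of Lemma A.4 gives $\sigma d\in\mathcal T_{\gamma_2}(k+k_0)d$. By Lemma A.6(b), $\sigma\ge\varrho^{k+k_0}$, which is (11).

Combining (10) and (11), we obtain a constant $M$ such that every $\gamma_1$-orbit satisfies
$$\|q_n\|\le M\beta^{-(k-n)}\|q_k\|\qquad(n\le k).\tag{12}$$

**Lemma A.7.** There is $\epsilon>0$ such that $\ell x(t)\ge0$ for all $t\ge0$ along every solution of
$$\dot x=(\mathcal A_{\delta(t)}+Z(t))x,\qquad x(0)=d,\qquad\delta(t)\in\mathbb D_{\gamma_0},\quad\|Z(t)\|\le\epsilon.\tag{13}$$

*Proof.* At integer times, $x_{k+1}=\Phi_kx_k+f_k$, where $\Phi_k\in\mathcal T_{\gamma_0}(1)$ and $\|f_k\|\le M_1\epsilon\|x_k\|$. The constant $M_1$ is independent of $\epsilon\le1$.

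Let $P$ be the orthogonal projection onto $\mathcal R$, and write $q_k=Px_k$ and $v_k=x_k-q_k$. Then $v_0=0$ and
$$q_{k+1}=\Phi_kq_k+P(\Phi_kv_k+f_k),\qquad v_{k+1}=Uv_k+(I-P)f_k,$$
where $U=(I-P)e^{\mathcal A}|_{\mathcal R^\perp}$.

The matrices $\Phi_k$ and their inverses are uniformly bounded. We can therefore fix $\eta\in(0,1)$, with $\eta\|\ell\|<c$, such that $\epsilon\le\eta$ and $\|v_k\|\le\eta\|q_k\|$ imply
$$\|P(\Phi_kv_k+f_k)\|\le c\|\Phi_kq_k\|.$$

We prove $\|v_k\|\le\eta\|q_k\|$ by induction. If this holds at all times before $k$, then $q_0,\dots,q_k$ is a $\gamma_1$-orbit by Lemma A.4. If $\mathcal R$ is the whole space, then $v_k=0$. Otherwise, (12) gives
$$\|v_k\|\le2M_1\epsilon\sum_{n<k}\|U^{k-1-n}\|\,\|q_n\|\le2MM_1\epsilon\,\|q_k\|\sum_{h\ge0}\|U^h\|\beta^{-h-1}.$$
The series converges because $U$ has spectral radius $\varrho<\beta$. A sufficiently small $\epsilon$, independent of $k$, closes the induction.

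By (10), $\ell x_k\ge(c-\eta\|\ell\|)\|q_k\|\ge0$. At a noninteger time, continue the solution to the next integer with $\delta=0$ and $Z=0$. This leaves $\ell x$ unchanged. ∎

#### 5) A polyhedral cone

Let $\mathcal K$ be the closed convex cone generated by all states of (13). Let $\mathcal K^*$ be its dual cone of row vectors. Then $d\in\mathcal K$ and $\ell\in\mathcal K^*$. Moreover, $\mathcal K$ is invariant under $e^{t(\mathcal A_\delta+Z)}$ for $t\ge0$, $\delta\in\mathbb D_{\gamma_0}$ and $\|Z\|\le\epsilon$.

Take unit vectors $p\in\mathcal K^*$ and $x\in\mathcal K$ with $px=0$. Invariance gives $p(\mathcal A_\delta+Z)x\ge0$, and the choice $Z=-\epsilon p^Tx^T$ gives $p\mathcal A_\delta x\ge\epsilon$.

Now consider the compact set of all triples $(p,x,\delta)$ with unit vectors $p\in\mathcal K^*$ and $x\in\mathcal K$. On a neighborhood of the subset $\{px=0\}$ we have $p\mathcal A_\delta x>0$. Outside this neighborhood, $px$ is bounded away from zero. Hence there are $h,\kappa>0$ with
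$$p(I+h\mathcal A_\delta)x\ge\kappa\|p\|\|x\|\qquad(p\in\mathcal K^*,\ x\in\mathcal K,\ \delta\in\mathbb D_{\gamma_0}).$$
In particular, $pd\ge\kappa\|p\|$. Also, the compact set
$$Q=\{p(I+h\mathcal A_\delta):p\in\mathcal K^*,\ \|p\|=1,\ \delta\in\mathbb D_{\gamma_0}\}$$
lies in the interior of $\mathcal K^*$.

Cover $Q$ by finitely many full-dimensional simplices contained in $\mathcal K^*\setminus\{0\}$. Normalize their vertices by $pd=1$, and take them as the rows of $F$. Then $F$ is injective and $Fd=\mathbf 1$.

Each row of $F(I+h\mathcal A_\delta)$ is a positive multiple of an element of $Q$. Thus $F(I+h\mathcal A_\delta)=\Omega_\delta F$ for an entrywise nonnegative matrix $\Omega_\delta$. This proves (B3) at level $\gamma_0$, with $H_\delta=(\Omega_\delta-I)/h$.

#### 6) Return to the full system

Compose $F$ with the quotient map. The resulting matrix has kernel $N$ and satisfies (B1) and (B3). It satisfies (B2) because $\mathcal C_jd\in\Lambda_j$ for $j\in S$, while $\operatorname{Im}\mathcal B_j\subset N$ for $j\notin S$.

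The sets $S$ associated with drifting channels are strongly connected and have no incoming edges. They are therefore equal or disjoint. List the distinct ones as $S_1,\dots,S_r$, where $r\le m$. Their barriers $(F_l,d_l)$, with kernels $N_l$, give Condition II.

It remains to prove Condition III. For $v\in E\cap\mathcal R_j$, applying (8) to $v-\Pi v$ gives $v=\Pi v$. Consequently,
$$E\cap\mathcal R=\sum_j(E\cap\mathcal R_j)=\sum_j\operatorname{Im}\Pi\mathcal B_j.$$
Write $v\in E\cap\mathcal R$ as $v=\sum_lv_l$, with $v_l\in\sum_{j\in S_l}\operatorname{Im}\Pi\mathcal B_j$. Suppose that $F_lv=0$ for all $l$.

Since $v_k\in N_l$ for $k\ne l$, we obtain $v_l\in N_l$. For any $j\in S_l$, it follows that $\mathcal C_jv_l=0$, while strong connectivity gives $v_l\in\mathcal R(j)$. By (8), $v_l=0$.

Thus the $F_l$ have no common nonzero null vector in $E\cap\mathcal R$. Since $\mathcal A$ has no eigenvalue with positive real part, Condition III follows. ∎

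### C. Proofs of Theorem 4.1 and Corollary 4.1

For every controller, the vector $\bar d=(d_0,0)$ satisfies $\mathcal A\bar d=0$ and $\mathcal C_i\bar d=\chi_i\ne0$. Theorems 3.1 and 3.2 therefore apply to every closed loop, and Theorem 4.1 follows.

Necessity in Corollary 4.1 is assertion 2 of Theorem 3.2, because $\ker\mathcal A=\mathbb R\bar d$.

For sufficiency, suppose first that $\Pi\mathcal B=0$. Then $\mathcal A|_{\mathcal R}$ is Hurwitz, and Theorem 3.1 applies with $r=0$.

In the other case, let $N$ be the unobservable subspace of the outputs in $S$. It contains $\operatorname{Im}\mathcal B_j$ for $j\notin S$, and it does not contain $\bar d$. The quotient system satisfies (P1) for small $\lambda$. It satisfies (P2) after $\mu$ is multiplied by a sufficiently small level. By Lemma 2.1, the outputs in $S$ are bounded at that level. The full system is detectable from these outputs and has bounded input, so its state is bounded. ∎

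### D. Proof of Theorem 5.1

Consider the plant with matrices $(\hat A,\hat B_1,\hat B_2,\hat C_1,\hat D_{12},C_2,\hat D_{21})$, and connect the controller $(A_c+\lambda I,B_c,C_c)$. The closed-loop state matrix is
$$\hat{\mathcal A}=\mathcal A+\lambda I-2\lambda\frac{\bar d\,\hat\chi^TM_\tau^{1/2}\mathcal C}{\|\hat\chi\|^2}.$$
The matrices $\hat{\mathcal A}$ and $\mathcal A+\lambda I$ agree modulo $\mathbb R\bar d$. On this line they act as $-\lambda$ and $\lambda$, respectively. Hence $\hat{\mathcal A}$ is Hurwitz if and only if (P1) holds.

Put $P_\chi=\hat\chi\hat\chi^T/\|\hat\chi\|^2$. The transfer function of the new closed loop is
$$\Big(I-P_\chi+\frac{s-\lambda}{s+\lambda}P_\chi\Big)\,M_\tau^{1/2}G(s-\lambda)M_\mu M_\tau^{-1/2}.$$
The first factor is unitary on the imaginary axis. Thus (P1) and (P2) hold exactly when the new closed loop is Hurwitz and has $H_\infty$ norm less than one.

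By the standard synthesis result [12], a strictly proper controller with these two properties exists if and only if (5) is feasible. In that case, $(A_c+\lambda I,B_c,C_c)$ given by (6) is such a controller. This form of the result is the change of variables of [12] with zero controller feedthrough, the transformed controller state matrix being chosen to cancel the off-diagonal block.

The last assertion follows from Lemma 2.1, applied to a multiple of $\bar d$. ∎

### E. Proof of Theorem 5.2

Suppose that (7) has a solution with $0\ne d\in\ker A\cap\ker C_2$. For any controller, the plant state $x+td$ and the controller state $x_c=0$ form an unbounded closed-loop trajectory, with constant $w$ and with $u=0$, $y=0$.

Conversely, suppose that there is no such solution. Let the rows of $[V\ \ V_y]$ span the left kernel of
$$\begin{bmatrix}A&B_1\\C_2&D_{21}\end{bmatrix}.$$
Then $V$ is injective on $\ker A\cap\ker C_2$, so $A$ is detectable from the outputs $C_2x$ and $Vx$. Choose $K,L_1,L_2$ such that $A+B_2K$ and $A+L_1C_2+L_2V$ are Hurwitz. Use the controller
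$$\dot\eta=VB_2u-V_yy,\qquad \dot{\hat x}=A\hat x+B_2u+L_1(C_2\hat x-y)+L_2(V\hat x-\eta),\qquad u=K\hat x.$$
The difference $\eta-Vx$ is constant. The error $\hat x-x$ therefore obeys a Hurwitz linear system with bounded input. It follows that $\hat x-x$, $x$ and $\eta$ are bounded. ∎
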